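# Stable Ghosts in Joint Image and Sensitivity Estimation for Parallel MR Imaging: An Example with a Sharp Calibration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind parallel MR imaging estimates an image together with the coil sensitivities, and is most attractive when few auto-calibration (ACS) lines are available. Yang et al. unrolled proximal alternating linearized minimization (PALM) into BPMRI-Net and proved its convergence under large ridge weights. We construct an example showing that, at smaller weights, the limit can depend drastically on the initialization. The example uses a white image and a complete orthonormal array of band-limited coils that vary along the phase-encoding direction. The mask is equispaced, with acceleration $R$ and a centered block of $a=2h+1\ge3$ ACS lines. The number of coils, and then the image size, are taken large. The data determine the image and the maps up to a scalar. Nevertheless, if $a\le\mu R$, where $\mu=0.6809\ldots$, PALM started at a shifted copy of the truth stays near this ghost forever. This holds for all positive ridge weights below the level at which they erase the image. It holds for all shift-invariant regularizers that enforce the band limit and are minimized at the ridge-scaled truth. The threshold for these ghosts is sharp to within one line: they disappear for $a\ge\mu R+1$ when the band limit is the only prior. The proof reduces the model to an energy on the unitary group $U(R)$ whose diagonal part is the Kuramoto energy of a circulant graph.

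**Key words.** Parallel MR imaging, auto-calibration, proximal alternating linearized minimization, spurious local minima, Kuramoto model.

**AMS subject classifications.** 65K10, 94A08, 90C26, 34D06

## 1. Introduction

Parallel MR imaging shortens a scan by skipping lines of $k$-space and recording the others with several coils. Without noise, coil $l$ measures

$$y_l=A(s_l\odot u),\qquad l=1,\dots,N_c, \tag{1.1}$$

where $u$ is the image, $s_l$ is a sensitivity map, and $A$ is the unitary Fourier transform followed by a mask.

The maps are unknown. Auto-calibration methods such as GRAPPA [5] and ESPIRiT [11] extract the coil information from a fully sampled block of ACS lines. Blind methods such as JSENSE [15] and NLINV [10] optimize over the image and the maps together, using all the data. Their objective is not convex.

Yang, Wang, Wang, Sun and Xu [14] unroll PALM for such an objective and learn its two proximal operators. They report that the resulting BPMRI-Net works well with few ACS lines. They prove linear convergence when two ridge weights are large, and they list as a limitation that different initializations are not guaranteed to reach the same fixed point.

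Under their conditions this limitation can be removed, because their contraction estimates apply to any two orbits in the bounded state set. On the scans studied here, however, those conditions make the ridge terms so strong that the smooth part of the objective prefers a vanishing image (Remark 3.5). The real question is whether independence of the initialization survives at useful ridge weights. We show that with few ACS lines it can fail, even for regularizers that are minimized at the truth.

### 1.1. Our contributions

The results concern the white scans of Definition 2.1, large images, and ridge weights satisfying Condition 3.1.

1. We reduce the objective to an explicit energy on $U(R)$. Shifted copies of the truth become twisted states of a Kuramoto network whose edges are the offsets of the extra lines. The non-diagonal directions of $U(R)$ create no further instability.
2. With many coils, a linearly stable twisted state traps PALM for every pair of admissible regularizers, convex or not (Theorem 3.10). A linearly unstable one gives no ghost minimizer when the band limit is the only prior (Theorem 3.11).
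3. For a centered ACS block, this places the threshold for ghosts between $\mu R$ and $\mu R+1$ lines (Theorem 4.1). With one extra line and only the band limit, ghosts occur already with $R$ coils, for every $R\ge5$ (Corollary 4.2).

### 1.2. Related work

Convergence or stationarity results are known for PALM [3] and for blind plug-and-play methods [4]. They do not say which critical point is approached. Recovery guarantees are known for algebraic calibration [8] and for convex lifting [7]. Unwanted solutions of NLINV with phase singularities have been studied numerically [2].

The closest work in MRI is that of Lobos, Kim, Hoge and Haldar [6]. They prove that structured low-rank objectives with uniform sampling are invariant under a shift of the image. They also observe numerically that the shifted solution can survive as a local minimum after side information is added. The ambiguity of equispaced data under a constant mixing matrix is classical in blind system identification [1]. Spurious minima have also been produced in matrix completion by perturbing ambiguous problems [13]. We know of no earlier threshold on the number of calibration lines at which such minima disappear.

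The constant $\mu$ is due to Wiley, Strogatz and Girvan [12], who found it for rings of oscillators. Twisted states on general circulant graphs are analyzed in [9, 16], and we use an argument of [16] in Theorem 4.1. Recent work treats arbitrary dense graphs [17]. These works concern scalar phases. What is new here is the reduction from MRI, the analysis on $U(R)$, and the trapping of the algorithm uniformly over regularizers.

### 1.3. Organization of the paper

Section 2 describes the model and the example. Section 3 gives the reduction and the main theorems. Section 4 applies them to particular masks and gives two extensions. Section 5 concludes. The longer proofs are in the appendices.

## 2. Proposed construction

Norms are Frobenius norms unless stated otherwise, and $X^{\mathsf H}$ is the conjugate transpose.

### 2.1. Model

An image is an $N\times N$ matrix $u(t,x)$, where $t$ is the phase-encoding coordinate. With $S=(s_1,\dots,s_{N_c})$, the model of [14] is

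$$E(u,S)=H(u,S)+P(u)+\sum_l Q(s_l), \tag{2.1}$$

$$H(u,S)=\frac12\sum_l\|A(s_l\odot u)-y_l\|^2+\frac\alpha2\|u\|^2+\frac\beta2\|S\|^2. \tag{2.2}$$

The acceleration $R\ge2$ divides $N$. The mask keeps the lines $\Omega=\Lambda\cup J$, where $\Lambda=R\mathbb Z_N$ and $J$ is a fixed, finite, nonempty set of integers not divisible by $R$. A centered block of $a=2h+1$ ACS lines corresponds to

$$J=\{j:|j|\le h,\ R\nmid j\}.$$

We take $N_c=d=nR$ coils. Let $\mathcal S$ be the space of maps with $d$ consecutive harmonics in $t$. An array in $\mathcal S^d$ is given by a matrix $B\in\mathbb C^{d\times d}$ through

$$s_l(t,x)=d^{-1/2}\sum_{r=0}^{d-1}B_{lr}e^{-2\pi irt/N}. \tag{2.3}$$

Throughout, $N>2d+2\max_{j\in J}|j|$.

**Definition 2.1 (White scan).** A white scan is the data (1.1) of a pair $(u^\star,S^\star)$ such that $u^\star(u^\star)^{\mathsf H}=NI$ and $S^\star$ has a unitary matrix $B^\star$.

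Such an array satisfies the usual normalization $\sum_l|s_l^\star|^2=1$. The image can be a Hadamard matrix, or $\sqrt N$ times a permutation matrix.

### 2.2. Model optimization

The PALM iteration unrolled in [14] is

$$\begin{aligned}u^{(k+1)}&\in\operatorname{prox}_{\eta_uP}\big(u^{(k)}-\eta_u\nabla_uH(u^{(k)},S^{(k)})\big),\\ s_l^{(k+1)}&\in\operatorname{prox}_{\eta_sQ}\big(s_l^{(k)}-\eta_s\nabla_{s_l}H(u^{(k+1)},S^{(k)})\big).\end{aligned} \tag{2.4}$$

The two partial gradients have Lipschitz constants $L_u=\alpha+\max_{t,x}\sum_l|s_l^{(k)}|^2$ and $L_s=\beta+\max_{t,x}|u^{(k+1)}|^2$. A proximal gradient step of size $\eta<1/L$ lowers the objective by at least $\frac12(\eta^{-1}-L)$ times the squared displacement [3, Lemma 2]. Hence, if $\eta_u\le1/(2L_u)$ and $\eta_s\le1/(2L_s)$, the iterates $z^{(k)}=(u^{(k)},S^{(k)})$ satisfy

$$E(z^{(k+1)})+\frac\beta2\|S^{(k+1)}-S^{(k)}\|^2\le E(z^{(k)}). \tag{2.5}$$

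We call any sequence satisfying (2.5) a *descent sequence*. This is the only property of PALM that we use.

### 2.3. The model in $k$-space

Let $V=N^{-1/2}\mathcal Fu$, whose rows are the scaled lines of $k$-space. For a white image, $V^\star$ is unitary. Let $W_k$ be the $d\times N$ matrix that selects rows $k,\dots,k+d-1$ modulo $N$. The data of all coils on line $k$ form the matrix $(N/d)^{1/2}BW_kV$.

The isometries $B\mapsto(B^\star)^{\mathsf H}B$ and $V\mapsto V(V^\star)^{\mathsf H}$ reduce a white scan to $B^\star=I$ and $V^\star=I$. With $\alpha'=R\alpha$ and $\beta'=R\beta$, we obtain

$$\mathcal H(V,B):=\frac{2d}NH=\sum_{k\in\Omega}\|BW_kV-W_k\|^2+n\alpha'\|V\|^2+\frac NR\beta'\|B\|^2. \tag{2.6}$$

**Property 2.2.** *If $1\in J$, a white scan determines $(u^\star,S^\star)$, among all images and all arrays in $\mathcal S^d$, up to the scaling $(cu^\star,S^\star/c)$.*

*Proof.* Suppose $BW_kV=W_k$ for all $k\in\Omega$. Then $B$ has an inverse $C$, and $W_kV=CW_k$. The last $d-1$ rows of $W_0V$ are the first $d-1$ rows of $W_1V$. Therefore $C_{r+1,r'}=C_{r,r'-1}$ for $0\le r\le d-2$ and $0\le r'\le d$, where entries outside the matrix are zero. So $C$ is constant along diagonals, and each diagonal other than the main one contains a zero. Thus $C=cI$. The windows $W_k$, $k\in\Lambda$, cover all rows, so $V=cI$. ∎

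## 3. Convergence

We first introduce a condition, the ghosts, and an assumption on the regularizers. Let $\sigma$ be the cyclic shift $(\sigma u)(t,x)=u(t-N/R,x)$, applied to an array coil by coil.

**Condition 3.1.** The ridge weights satisfy $\alpha,\beta>0$ and $R^2\alpha\beta<1$. We put

$$p=1-R\sqrt{\alpha\beta},\qquad \kappa=\big(p\sqrt{\alpha/\beta}\big)^{1/2},\qquad\text{so that}\qquad p=\frac{\kappa^2}{\alpha'+\kappa^2}.$$

**Definition 3.2 (Ghosts).** For $m\in\mathbb Z_R$, let

$$z_m=(u_m,S_m)=\Big(\frac p\kappa\sigma^mu^\star,\ \kappa\sigma^mS^\star\Big).$$

We call $z_0$ the ridge-scaled truth and the other $z_m$ its ghosts. The relative distance of $z=(u,S)$ from $z_m$ is

$$\rho_m(z)=\min_{|c|=1}\max\Big\{\frac{\|u-\bar cu_m\|}{\|u_m\|},\frac{\|S-cS_m\|}{\|S_m\|}\Big\}.$$

The rows of $u^\star$ are orthogonal, so $u_m\perp u^\star$ for $m\ne0$. Thus $\rho_m(z)\le\varepsilon<1$ forces a relative image error of at least $\sqrt{1-\varepsilon^2}$, even after the best complex rescaling. For permutation images the same bound holds for the magnitudes.

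**Assumption 3.3 (Admissible regularizers).** The functions $P$ and $Q$ are proper, lower semicontinuous and invariant under $\sigma$. Moreover, $Q=+\infty$ outside $\mathcal S$, $P$ attains its minimum at $u_0$, and $Q$ attains its minimum at each $\kappa s_l^\star$. We normalize both minima to zero. The *neutral pair* is $P=0$ with $Q$ the indicator function of $\mathcal S$.

**Remark 3.4.** The regularizers may be non-convex and may depend on the truth. One admissible choice is the indicator of a large ball for $P$ and of a large ball in $\mathcal S$ for $Q$. Then (2.4) is a BPMRI-Net iteration with bounded, 1-Lipschitz sub-networks, so Assumptions 3.4 and 3.6 of [14] hold.

**Remark 3.5.** Condition 3.1 covers every positive ridge that does not erase the image. If $R^2\alpha\beta\ge1$, the minimizers of $H$ with maps in $\mathcal S$ satisfy $\|u\|/\|u^\star\|\to0$ as $N\to\infty$ (Appendix A). For a white scan, Condition 3.8 of [14] implies

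$$\alpha\beta>4N_c\max_l\|y_l\|^2\ge4N^2/R,$$

which lies far inside that range.

The stability of $z_m$ will be decided by the numbers

$$\lambda_{m,\nu}=\sum_{j\in J}\cos\frac{2\pi mj}R\Big(1-\cos\frac{2\pi\nu j}R\Big),\qquad\nu=1,\dots,R-1. \tag{3.1}$$

Up to sign and normalization, they are the eigenvalues of the $m$-twisted Kuramoto state on the circulant graph with offsets $J$ [9].

There are three difficulties. **(1)** Without the lines $J$, the ghosts and the truth lie on one connected family of minimizers. Any barrier between them must be created by the extra lines themselves. **(2)** This family has dimension $R^2$, and only $R$ of its directions are oscillator phases. **(3)** The regularizers are nonsmooth, and a discrete algorithm might jump over a barrier. We therefore work with sublevel sets and with estimates that are uniform in $N$.

Let $\mathcal H_0$ be (2.6) with $\Omega$ replaced by $\Lambda$, and define

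$$f_0(B)=\min_V\mathcal H_0(V,B),\qquad f(B)=\min_V\mathcal H(V,B),\qquad\Delta=f-f_0.$$

Denote the minimizer of $\mathcal H_0(\cdot,B)$ by $V_0(B)$.

For $G\in\mathbb C^{R\times R}$, let $G_{[j]}$ be the $N\times N$ block-diagonal matrix that acts as $G$ on each index set $j+k+\{0,\dots,R-1\}$, $k\in\Lambda$. Then

$$W_jG_{[j]}=(I_n\otimes G)W_j. \tag{3.2}$$

Write $B_G=\kappa I_n\otimes G$ and $\mathcal M=\{B_G:G\in U(R)\}$. Let $\omega=e^{2\pi i/R}$ and $D=\operatorname{diag}(\omega^r)_{r=0}^{R-1}$. The state $z_m$ has the coordinates $B=B_G$ and $V=(p/\kappa)G_{[0]}^{\mathsf H}$ with $G=D^m$.

In the next three lemmas Condition 3.1 is in force.

**Lemma 3.6.** *We have $f_0(B(I_n\otimes G))=f_0(B)$ for all $G\in U(R)$. There is a continuous, coercive function $\Theta\ge0$, independent of $N$ and vanishing exactly on $\mathcal M$, such that*

$$f_0(B)\ge f_0^{\min}+\frac NR\Theta(B).$$

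*On $\mathcal M$ we have $f_0=f_0^{\min}$ and $V_0(B_G)=(p/\kappa)G_{[0]}^{\mathsf H}$.*

*Proof.* See Appendix A. ∎

**Lemma 3.7.** *Fix $R,J,n,\alpha,\beta$. On bounded sets of $B$, the derivatives of $\Delta$ of each order are bounded uniformly in $N$. The same holds for $V_0$ in the operator norm. Moreover,*

$$\mathcal H_0(V,B)\ge f_0(B)+n\alpha'\|V-V_0(B)\|^2.$$

*Proof.* See Appendix A. ∎

Thus leaving $\mathcal M$ costs an energy of order $N$, while moving along it costs an energy of order one. The motion along $\mathcal M$ is governed by

$$\mathcal K(G)=\frac RN\sum_{j\in J}\|G_{[j]}-G_{[0]}\|^2, \tag{3.3}$$

which does not depend on $N$. For $G=\operatorname{diag}(e^{i\vartheta_r})$, this is the Kuramoto energy

$$2\sum_{j\in J}\sum_{r\in\mathbb Z_R}\big(1-\cos(\vartheta_r-\vartheta_{r-j})\big).$$

**Lemma 3.8.** *There is a constant $c_1=c_1(R,J)$ such that, for $G\in U(R)$,*

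$$f(B_G)=c_0+p\big(n\mathcal K(G)+e(G)\big), \tag{3.4}$$

$$\mathcal H(V_0(B_G),B_G)\le f(B_G)+c_1p. \tag{3.5}$$

*Here $c_0$ does not depend on $G$, and $e$ is a quadratic form on $\mathbb C^{R\times R}$ with $|e(G)|\le c_1\|G\|^2$. If $|J|=1$, then exactly*

$$f(B_G)=c_0+\frac{pn^2}{n+p}\mathcal K(G). \tag{3.6}$$

*Proof.* By (3.2), $\|B_GW_kV-W_k\|=\|W_k(\kappa V-G_{[k]}^{\mathsf H})\|$, so the minimization separates over the rows of $V$.

Let $v_i$ and $g_{k,i}$ be row $i$ of $\kappa V$ and of $G_{[k]}^{\mathsf H}$. Each $g_{k,i}$ is a unit vector. Row $i$ lies in $n$ windows $W_k$ with $k\in\Lambda$. Let $J_i$ be the set of $j\in J$ whose window contains it, and put

$$b_i=|J_i|,\qquad w_i=ng_{0,i}+\sum_{j\in J_i}g_{j,i}.$$

Since $\alpha'/\kappa^2=1/p-1$, row $i$ contributes

$$(n/p+b_i)\|v_i\|^2-2\operatorname{Re}\langle v_i,w_i\rangle+n+b_i.$$

The minimum is $n+b_i-p\|w_i\|^2/(n+pb_i)$, attained at $v_i=pw_i/(n+pb_i)$. Expanding $\|w_i\|^2$ gives

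$$f(B_G)=c_0+\sum_i\frac p{n+pb_i}\Big(n\sum_{j\in J_i}\|g_{j,i}-g_{0,i}\|^2+\sum_{\substack{j,j'\in J_i\\j<j'}}\|g_{j,i}-g_{j',i}\|^2\Big).$$

The quantity $\|g_{j,i}-g_{0,i}\|$ is $R$-periodic in $i$, and each window contains $n$ periods. Hence

$$\sum_i\sum_{j\in J_i}\|g_{j,i}-g_{0,i}\|^2=n\mathcal K(G).$$

This proves (3.6). In general, $|n/(n+pb_i)-1|\le|J|/n$, and at most $nR|J|$ rows have $b_i>0$. This proves (3.4).

Finally, $V_0(B_G)$ corresponds to $v_i=pg_{0,i}$. This choice exceeds the minimum of row $i$ by

$$\frac p{n+pb_i}\Big\|pb_ig_{0,i}-\sum_{j\in J_i}g_{j,i}\Big\|^2\le\frac{4pb_i^2}n.$$

Summing over $i$ gives (3.5). ∎

**Lemma 3.9.** *For Hermitian $X\in\mathbb C^{R\times R}$,*

$$\mathcal K(D^me^{iX})=\mathcal K(D^m)+\mathcal Q_m(X)+O(\|X\|^3)$$

*with a quadratic form $\mathcal Q_m$. If all $\lambda_{m,\nu}$ are positive, then $\mathcal Q_m$ is positive definite on traceless matrices. If some $\lambda_{m,\nu}$ is negative, then $\mathcal Q_m$ takes a negative value.*

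*Proof.* Let $\tau=(R/N)\operatorname{tr}$. Since $D_{[j]}=\omega^{-j}D_{[0]}$, the term $j$ of (3.3) equals

$$2R-2\operatorname{Re}\big[\omega^{-mj}\tau(e^{iX_{[j]}}e^{-iX_{[0]}})\big].$$

Since $\tau(X_{[j]})=\tau(X_{[0]})$,

$$\tau(e^{iX_{[j]}}e^{-iX_{[0]}})=R-\tfrac12\tau\big((X_{[j]}-X_{[0]})^2\big)+O(\|X\|^3).$$

For $|b|<R$, define $x_b$ on $\mathbb Z_R=\{0,\dots,R-1\}$ by $x_b(r)=X_{r,r+b}$ if $0\le r+b<R$, and $x_b(r)=0$ otherwise. The entry $(k,k+b)$ of $X_{[j]}$ is $x_b(k-j)$. Parseval's identity on $\mathbb Z_R$ now gives

$$\mathcal Q_m(X)=\sum_{j\in J}\cos\frac{2\pi mj}R\sum_{b,r}|x_b(r-j)-x_b(r)|^2=2\sum_b\sum_{\nu=1}^{R-1}\lambda_{m,\nu}|\hat x_b(\nu)|^2.$$

If all $\lambda_{m,\nu}>0$, this vanishes only when every $x_b$ is constant. For $b\ne0$ the function $x_b$ has a zero, so $X$ must then be scalar. If $\lambda_{m,\nu}<0$, take $X=\operatorname{diag}(\cos(2\pi\nu r/R))$. ∎

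We can now state the main results.

**Theorem 3.10 (Trapping).** *Fix $R$, $J$ and $m$ such that $\lambda_{m,\nu}>0$ for all $\nu$, and let $0<\varepsilon<1$. There is $n_0=n_0(R,J,\varepsilon)$ with the following property. For all $n\ge n_0$ and all $\alpha,\beta$ satisfying Condition 3.1, there is $N_0$ such that, for $N\ge N_0$, every white scan and every admissible pair $(P,Q)$ have a trap*

$$\mathcal T=\{z\in\mathcal N:E(z)\le E_0\},$$

*where $\mathcal N$ is an open neighborhood of $z_m$ and $E_0>E(z_m)$, such that:*

1. *every descent sequence that starts in $\mathcal T$ remains in $\mathcal T$;*
2. *$\rho_m\le\varepsilon$ on $\mathcal T$;*
3. *$\mathcal T$ contains a local minimizer of $E$ with value at most $E(z_m)$;*
4. *if $m\ne0$, then $E>E(z_0)$ on $\mathcal T$.*

*Proof.* See Appendix B. ∎

When $1\in J$, the hypothesis always holds for $m=0$. If it also holds for some $m\neq0$, two runs of the same algorithm on the same identifiable data stay near orthogonal images forever.

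**Theorem 3.11 (Converse).** *Fix $R$, $J$ and $m$ such that $\lambda_{m,\nu}<0$ for some $\nu$. There are $\varepsilon_0>0$ and $n_0$, depending only on $R$ and $J$, with the following property. For $n\ge n_0$, under Condition 3.1 and for all large $N$, the objective of a white scan with the neutral pair has no local minimizer $z$ with $\rho_m(z)\le\varepsilon_0$ and $E(z)\le E(z_m)$. If $|J|=1$, one can take $n_0=1$.*

*Proof.* See Appendix B. ∎

## 4. Examples and extensions

### 4.1. Effect of the number of ACS lines

Let

$$g(x)=\sin x-\frac x2-\frac{\sin2x}4,\qquad g'(x)=\cos x\,(1-\cos x).$$

The function $g$ has one positive zero, $x_*=2.139\ldots$, and is positive on $(0,x_*)$. Put $\mu=x_*/\pi=0.6809\ldots$, the constant of [12].

**Theorem 4.1.** *Consider a centered block of $a=2h+1\ge3$ ACS lines.*

1. *If $a\le\mu R$, Theorem 3.10 applies to the ghosts $m=\pm1$.*
2. *If $a\ge\mu R+1$, Theorem 3.11 applies to every ghost $m\ne0$.*

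*Proof.* Multiples of $R$ contribute zero to (3.1), so we may sum over all $|j|\le h$. By symmetry, assume $1\le m\le R/2$. Put $\varphi=\pi m/R$ and $x=a\varphi$. For $\varphi<\pi/2$, summing the cosines gives

$$\lambda_{m,m}\sin\varphi=\sin x-\frac x2\,\frac{\sin\varphi}\varphi-\frac{\sin2x}{4\cos\varphi}. \tag{4.1}$$

(1) Here $R\ge5$ and $m=1$. If $h<R/4$, every term of (3.1) is nonnegative and the term $j=1$ is positive.

Otherwise $\pi/2<x\le x_*$, so $\sin2x<0$. Then (4.1) gives $\lambda_{1,\pm1}\sin\varphi>g(x)\ge0$. For $\nu\not\equiv0,\pm1$ we argue as in [16]. The summand of (3.1) has sum zero over a full period. The omitted offsets $h+1,\dots,R-h-1$ all have $\cos(2\pi j/R)<0$. There are at least two consecutive ones, so $\nu j\not\equiv0\pmod R$ for one of them. Their total contribution is negative, and hence $\lambda_{1,\nu}>0$.

(2) We show that $\lambda_{m,m}<0$, in three cases.

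If $\varphi\ge\pi/3$, then

$$\lambda_{m,m}=\sum_{|j|\le h}\cos2j\varphi-\sum_{|j|\le h}\cos^22j\varphi\le\frac1{\sin\varphi}-1-2\cos^22\varphi\le\frac2{\sqrt3}-\frac32<0.$$

If $\varphi<\pi/3$ and $m\ge2$, then $x\ge2x_*$, and (4.1) is at most $1-0.82x_*+\frac12<0$.

If $\varphi<\pi/3$ and $m=1$, then $\varphi\le\pi/4$ and $x\ge x_*+\varphi$. For $x>\pi$, (4.1) is at most $1-0.45\pi+\sqrt2/4<0$. For $x\le\pi$, we use $g'\le-0.82$ on $[x_*,\pi]$, together with $1-\sin\varphi/\varphi\le\varphi^2/6$ and $\sec\varphi-1\le0.68\varphi^2$. Then (4.1) is at most

$$-0.82\varphi+(\pi/12+0.17)\varphi^2<0.\qquad∎$$

For the accelerations $R=6$ and $R=8$ used in [14], part 1 covers three and up to five ACS lines, respectively.

The placement of the lines also matters. When $R$ is a power of two, Townsend, Stillman and Strogatz [9, Section IV] show that the offsets $\pm1,\pm2,\pm4,\dots,\pm R/4,R/2$ give $\lambda_{m,m}<0$ for every $m\ne0$. By Theorem 3.11, these $2\log_2R-1$ lines remove all ghost minimizers for the neutral pair, whereas a centered block needs about $0.68R$ lines.

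### 4.2. One extra line and few coils

**Corollary 4.2.** *Let $J=\{1\}$, $n\ge1$ and $0<\varepsilon<1$. Assume Condition 3.1, take a white scan with the neutral pair, and let $N$ be large. For every $m$ with $\cos(2\pi m/R)>0$, there is a local minimizer with $\rho_m\le\varepsilon$. There is also a nonempty open set of initializations in $\mathbb C^{N\times N}\times\mathcal S^d$ from which every descent sequence keeps $\rho_m\le\varepsilon$. In particular, ghosts occur with $N_c=R$ coils for every $R\ge5$.*

*Proof.* See Appendix B. ∎

### 4.3. Random images

Exact orthogonality of the rows is not needed.

**Corollary 4.3.** *Replace the white image by one with independent standard complex Gaussian pixels. With probability tending to one as $N\to\infty$, the conclusions of Theorem 3.10 hold simultaneously for all admissible pairs.*

*Proof.* See Appendix C. ∎

### 4.4. Sub-networks that are not proximal operators

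For general sub-networks we obtain only a bound on the rate. Let $T_y$ be one iteration of BPMRI-Net, and let $\|z\|_{\rm split}=\|u\|+\sum_l\|s_l\|$ as in [14].

**Proposition 4.4.** *Suppose both sub-networks commute with $\sigma$. Let $y$ be a white scan, and let $\hat z=(\hat u,\hat S)$ be a fixed point of $T_y$ with $\|\hat u-u^\star\|\le\|u^\star\|/2$. Suppose $y'\mapsto T_{y'}(\sigma\hat z)$ is $\Gamma$-Lipschitz into the split norm. If the sequence started at $\sigma\hat z$ satisfies the estimate of [14, Theorem 3.16] with limit $\hat z$,*

$$\|z^{(k)}-\hat z\|\le\frac{q^k}{1-q}\|z^{(1)}-z^{(0)}\|_{\rm split}\qquad(k\ge0),$$

*then $1-q\le5\Gamma\sqrt{|J|/N}$.*

*Proof.* Let $y^\sigma$ be $y$ with line $k$ multiplied by $\omega^{-k}$. Then $T_{y^\sigma}\sigma=\sigma T_y$, so $\sigma\hat z$ is fixed by $T_{y^\sigma}$. The two data sets differ only on $J$, so $\|y-y^\sigma\|^2\le4N|J|$. Also $\|u^\star\|=N$ and $u^\star\perp\sigma u^\star$. The estimate at $k=0$ therefore gives

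$$(\sqrt2-1)N\le\|\sigma\hat u-\hat u\|\le\frac{2\Gamma\sqrt{N|J|}}{1-q}.\qquad∎$$

## 5. Conclusion and discussion

For white scans with an equispaced mask, the joint estimation model contains a synchronization problem whose graph is set by the calibration lines. One extra line makes the data identifiable. With many coils, a centered block needs about $0.68R$ lines before the shifted solutions lose their stability, and no admissible regularizer lowers this number. Hence a convergence theorem for (2.4) that covers these ridge weights, regularizers and masks cannot promise a limit independent of the initialization.

The result has four limitations.

- The example is idealized, and $n_0$ and $N_0$ are not explicit. Clinical images have far more energy near the center of $k$-space than white images.
- The trap is proved for descent sequences. For other sub-networks we have only Proposition 4.4.
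- We do not show that the particular initialization of [14] enters a trap.
- Theorem 3.11 removes the ghost minimizers, but does not exclude other spurious minimizers.

It would be interesting to know whether $\mathcal K$ has any non-scalar local minimizer on $U(R)$ when $J$ contains each nonzero residue exactly once.

## Appendix A. Proofs of Lemmas 3.6 and 3.7

*Proof of Lemma 3.6.* By (3.2), $\mathcal H_0$ is invariant under $(V,B)\mapsto(G_{[0]}^{\mathsf H}V,\,B(I_n\otimes G))$. This gives the first claim.

Since $\sum_{k\in\Lambda}W_k^{\mathsf H}W_k=nI$,

$$\mathcal H_0=\sum_{k\in\Lambda}\big(\|BW_kV-W_k\|^2+\alpha'\|W_kV\|^2+\beta'\|B\|^2\big).$$

Put $C=(\alpha'I+B^{\mathsf H}B)^{-1}B^{\mathsf H}$. Completing the square, with $W_kW_k^{\mathsf H}=I$, gives

$$\mathcal H_0=\frac NR\psi(B)+\sum_{k\in\Lambda}\big\|(\alpha'I+B^{\mathsf H}B)^{1/2}(W_kV-CW_k)\big\|^2, \tag{A.1}$$

where, in terms of the singular values $\varsigma_i$ of $B$,

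$$\psi(B)=\sum_{i=1}^d\Big(\frac{\alpha'}{\alpha'+\varsigma_i^2}+\beta'\varsigma_i^2\Big).$$

Under Condition 3.1, $\psi$ is minimal exactly when every $\varsigma_i^2$ equals $\sqrt{\alpha'/\beta'}-\alpha'=\kappa^2$.

Split $C$ into $R\times R$ blocks $C_{ij}$, $0\le i,j<n$, and set $C_{i,-1}=C_{i,n}=0$. The last $d-R$ rows of $W_kV$ are the first $d-R$ rows of $W_{k+R}V$. Hence, for each $k\in\Lambda$,

$$\chi(B):=\sum_{i=0}^{n-2}\sum_{j=0}^n\|C_{i+1,j}-C_{i,j-1}\|^2\le2\|W_kV-CW_k\|^2+2\|W_{k+R}V-CW_{k+R}\|^2.$$

Summing over $k$ and using (A.1) proves the lower bound, with

$$f_0^{\min}=\frac NR\min\psi,\qquad\Theta=\psi-\min\psi+\frac{\alpha'}4\chi.$$

The function $\Theta$ is continuous and coercive. As in Property 2.2, $\chi=0$ exactly when $C$ is block diagonal with equal blocks. When $\psi$ is minimal, $B/\kappa$ is unitary and $C=B^{\mathsf H}/(\alpha'+\kappa^2)$. So the zero set of $\Theta$ is $\mathcal M$. For $B=B_G$, the choice $V=(p/\kappa)G_{[0]}^{\mathsf H}$ makes every square in (A.1) vanish. ∎

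*Proof of Lemma 3.7.* Let $T_\Lambda$ and $T_J$ stack the matrices $BW_k$ over $\Lambda$ and over $J$. Let $Y_\Lambda$ and $Y_J$ stack the $W_k$ in the same way. The operator norms of $Y_\Lambda$ and $Y_J$ are at most $\sqrt n$ and $\sqrt{|J|}$. The matrices $T_\Lambda$ and $T_J$ are linear in $B$, with operator norms at most $\sqrt n\|B\|$ and $\sqrt{|J|}\|B\|$.

Put $Z=T_\Lambda^{\mathsf H}T_\Lambda+n\alpha'I\succeq n\alpha'I$. Then

$$V_0=Z^{-1}T_\Lambda^{\mathsf H}Y_\Lambda,\qquad\mathcal H_0=f_0+\|Z^{1/2}(V-V_0)\|^2.$$

Adding $\|T_JV-Y_J\|^2$ and minimizing over $V$ gives

$$\Delta=\operatorname{tr}\Phi_J,\qquad\Phi_J=L^{\mathsf H}(I+T_JZ^{-1}T_J^{\mathsf H})^{-1}L,\qquad L=T_JV_0-Y_J. \tag{A.2}$$

Both inverses are bounded uniformly in $N$. By the product rule, so are the operator norms of the derivatives of $V_0$ and $\Phi_J$ of each order. Since $L$ has only $d|J|$ rows, each derivative of $\Phi_J$ also has rank bounded independently of $N$. Its trace is therefore bounded. ∎

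*Proof of Remark 3.5.* Identity (A.1) and Lemma 3.7 hold for all $\alpha,\beta>0$. If $\alpha'\beta'\ge1$, the unique minimizer of $\psi$ is $B=0$. We have $\mathcal H(0,0)=(N/R)\psi(0)+d|J|$. A minimizer of $\mathcal H$ therefore satisfies

$$\frac NR\big(\psi(B)-\psi(0)\big)+n\alpha'\|V-V_0(B)\|^2\le d|J|.$$

Thus $B\to0$. Since $V_0(0)=0$, we get $\|V\|=o(\sqrt N)=o(\|V^\star\|)$. ∎

## Appendix B. Proofs of Theorems 3.10 and 3.11 and Corollary 4.2

Here $o(1)$ refers to $N\to\infty$ with $R,J,n,\alpha,\beta$ fixed. It is uniform over scans, regularizers and the states considered.

**Low-energy states.** Suppose $\mathcal H(V,B)\le f_0^{\min}+c_2$, with $c_2$ independent of $N$. Lemmas 3.6 and 3.7 give

$$\frac NR\Theta(B)+n\alpha'\|V-V_0(B)\|^2\le c_2. \tag{B.1}$$

Let $B_G$ be a point of $\mathcal M$ nearest to $B$. Since $\Theta$ is continuous and coercive with zero set $\mathcal M$, we have $\|B-B_G\|=o(1)$. Lemma 3.7 and the inequality $f_0(B)\ge f_0(B_G)$ then give

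$$\|V-V_0(B_G)\|=o(\sqrt N),\qquad\mathcal H(V,B)\ge f(B_G)-o(1). \tag{B.2}$$

The states $z_m$ have low energy in this sense, because $\mathcal H(z_m)\le f_0^{\min}+4d|J|$.

*Proof of Theorem 3.10.* Define

$$r(S)=\min_{|c|=1}\frac{\|S-cS_m\|}{\|S_m\|},$$

and write $r(B)$ for its value on the array with matrix $B$. In particular,

$$r(B_G)=\min_{|c|=1}\|G-cD^m\|/\sqrt R.$$

*Step 1: a barrier on $\mathcal M$.* The energy $\mathcal K$ is invariant under scalar phases. By Lemma 3.9 there is $0<\delta<\varepsilon/(2\sqrt R)$ such that $\mathcal K(G)>\mathcal K(D^m)$ whenever $0<r(B_G)\le3\delta$. By compactness there is $\gamma>0$ such that

$$\mathcal K(G)\ge\mathcal K(D^m)+4\gamma\qquad\text{if }\delta\le r(B_G)\le3\delta.$$

Both constants can be chosen to depend only on $R,J,\varepsilon$. By (3.4) and (3.5), there is $n_0(R,J,\varepsilon)$ such that, for $n\ge n_0$,

$$f(B_G)\ge\mathcal H(z_m)+2\gamma pn\qquad\text{if }\delta\le r(B_G)\le3\delta. \tag{B.3}$$

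*Step 2: the sublevel set splits.* Both regularizers vanish at $z_m$, so $E(z_m)=H(z_m)$. Put

$$E_0=E(z_m)+\frac N{2d}\gamma pn,\qquad\mathcal N=\{(u,S):r(S)<2\delta\}.$$

Suppose $E(z)\le E_0$. Then the maps of $z$ lie in $\mathcal S$. Since $P,Q\ge0$,

$$\mathcal H(V,B)\le\mathcal H(z_m)+\gamma pn\le f_0^{\min}+c_2,\qquad c_2=4d|J|+\gamma pn.$$

For large $N$, (B.2) and (B.3) show that the nearest point $B_G$ has $r(B_G)\notin[\delta,3\delta]$. Consequently, for large $N$,

$$E(z)\le E_0\quad\Longrightarrow\quad r(S)\le\tfrac32\delta\ \text{ or }\ r(S)\ge\tfrac52\delta. \tag{B.4}$$

The set $\mathcal T$ consists of the states in the first alternative, and these have $r(B_G)<\delta$.

*Step 3: no jumps.* A descent sequence that starts in $\mathcal T$ keeps $E\le E_0$. Multiplying (2.5) by $2d/N$ gives

$$\beta N\|B^{(k+1)}-B^{(k)}\|^2\le c_2.$$

So each step changes $r$ by $o(1)$ and cannot cross the gap in (B.4). This proves part 1.

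*Step 4: the remaining claims.* Let $z\in\mathcal T$, and choose $|c|=1$ with $\|G-cD^m\|<\delta\sqrt R$. The state $(V_0(B_G),B_G)$ has $\rho_m<\delta$, because $V_0(B_G)=(p/\kappa)G_{[0]}^{\mathsf H}$. By (B.2), $\rho_m(z)\le\delta+o(1)\le\varepsilon$. This proves part 2.

The set $\mathcal T$ is bounded and contains $z_m$. It is closed by (B.4) and lower semicontinuity. Thus $E$ has a minimizer on $\mathcal T$, and this point minimizes $E$ on the open set $\mathcal N$. This proves part 3.

Finally, let $m\ne0$. Since $\lambda_{m,m}>0$, we have $\mathcal K(D^m)=R\sum_{j\in J}|1-\omega^{mj}|^2>0$. On $\mathcal T$, (B.2) and (3.4) give

$$\frac{2d}NE\ge c_0+pn\mathcal K(D^m)-c_1Rp-o(1).$$

On the other hand, $\mathcal H(z_0)\le c_0+c_1(R+1)p$. Enlarging $n_0$ proves part 4. ∎

*Proof of Corollary 4.2.* Here $\lambda_{m,\nu}=\cos(2\pi m/R)(1-\cos(2\pi\nu/R))>0$. Replace $z_m$ by the state $z_m'$ that has the maps $S_m$ and minimizes $H$ over the image. For the neutral pair,

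$$\frac{2d}NE(z_m')=f(B_{D^m}).$$

By (3.6) and $n/(n+p)\ge\frac12$, inequality (B.3) holds with $z_m'$ for every $n\ge1$. The proofs of parts 1–3 then apply, with $z_m'$ in the definition of $E_0$. Since $H$ is continuous, the trap contains a neighborhood of $z_m'$ in $\mathbb C^{N\times N}\times\mathcal S^d$. ∎

*Proof of Theorem 3.11.* By Lemma 3.9, choose a Hermitian $X$ with $\mathcal Q_m(X)=-1$. The second derivative of $t\mapsto\mathcal K(Ge^{itX})$ at $t=0$ equals $-2$ when $G=cD^m$ with $|c|=1$. Choose $\varepsilon_0$ so that it is at most $-1$ whenever $r(B_G)\le2\varepsilon_0$.

Put $\phi_B(t)=\Delta(B(I_n\otimes e^{itX}))$. By Lemma 3.6,

$$f(B(I_n\otimes e^{itX}))=f_0(B)+\phi_B(t).$$

By (3.4), for $n\ge n_0(R,J)$ and $r(B_G)\le2\varepsilon_0$ we have $\phi_{B_G}''(0)\le-pn/2$. If $|J|=1$, (3.6) gives this for all $n\ge1$.

Suppose $z=(V,B)$ is a local minimizer with $\rho_m(z)\le\varepsilon_0$ and $E(z)\le E(z_m)$. It has low energy, so $\|B-B_G\|=o(1)$ for some $G$ with $r(B_G)\le2\varepsilon_0$. Lemma 3.7 gives

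$$\phi_B''(0)\le-pn/2+o(1)<0.$$

Hence $B$ is not a local minimizer of $f$.

However, $\mathcal H$ is a strictly convex quadratic in $V$, and its minimizer depends continuously on $B$. A local minimizer $(V,B)$ of $\mathcal H$ therefore yields a local minimizer $B$ of $f$. This is a contradiction. ∎

## Appendix C. Proof of Corollary 4.3

Now $V^\star$ has independent complex Gaussian entries of variance $1/N$. We normalize only $B^\star=I$, so the targets in (2.6) become $W_kV^\star$. A tilde marks the resulting random quantities. Least squares gives $\tilde V_0(B)=V_0(B)V^\star$ and

$$\tilde f_0(B)=\operatorname{tr}\big((V^\star)^{\mathsf H}\Phi_0V^\star\big)+\beta N\|B\|^2,\qquad\tilde\Delta(B)=\operatorname{tr}\big((V^\star)^{\mathsf H}\Phi_JV^\star\big).$$

Here $\Phi_0=Y_\Lambda^{\mathsf H}(I-T_\Lambda Z^{-1}T_\Lambda^{\mathsf H})Y_\Lambda$, and $\Phi_J$ is given by (A.2). The expectations are $f_0$ and $\Delta$.

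For Hermitian $\Phi$, the variance of $\operatorname{tr}((V^\star)^{\mathsf H}\Phi V^\star)$ is $\|\Phi\|^2/N$. By the bounds in the proof of Lemma 3.7, each derivative of $\Phi_0$ has squared Frobenius norm $O(N)$, and each derivative of $\Phi_J$ has squared Frobenius norm $O(1)$. The Sobolev embedding on a fixed ball of $\mathbb C^{d\times d}$ therefore gives

$$\|\tilde f_0-f_0\|_{C^1}=O_{\mathbb P}(1),\qquad\|\tilde\Delta-\Delta\|_{C^0}=O_{\mathbb P}(N^{-1/2}).$$

The $U(R)$ invariance in Lemma 3.6 holds for arbitrary data, so $\tilde f_0$ is constant on $\mathcal M$. For $B$ in the ball and a nearest point $B_G$, it follows that

$$\tilde f_0(B)-\tilde f_0(B_{D^m})\ge\frac NR\Theta(B)-O_{\mathbb P}(1)\|B-B_G\|. \tag{C.1}$$

The state $z_m$ still minimizes $\tilde{\mathcal H}_0(\cdot,B_{D^m})$. By the same variance formula, its terms from $J$ differ from those of a white scan by $o_{\mathbb P}(1)$. Hence (B.3) holds with an error $o_{\mathbb P}(1)$.

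Moreover, $\tilde{\mathcal H}(z_m)=f_0^{\min}+O_{\mathbb P}(1)$. With probability tending to one, the ridge term $\beta N\|B\|^2$ therefore confines the matrices $B$ of the sublevel set to a fixed ball.

Now (C.1) yields (B.1), with $\tilde V_0$ in place of $V_0$ and a right side $O_{\mathbb P}(1)$. So $\|B-B_G\|=o_{\mathbb P}(1)$, and (B.2) holds for the random quantities with errors in probability. The step bound of Step 3 also holds with $c_2=O_{\mathbb P}(1)$. Thus Steps 2 and 3 apply. In Step 4 we use

$$\|(G-cD^m)_{[0]}^{\mathsf H}V^\star\|\le\delta\sqrt R\,\|V^\star\|<\frac\varepsilon2\|V^\star\|,$$

and the rest is unchanged. None of these events involves $P$ or $Q$. ∎
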